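# On the Escape and Alignment Times of Two-layer Linear Networks with Label Noise SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Label noise can move a wide network out of the lazy regime. We determine how long this takes, and what follows, for a two-layer linear network of width $m$ and input dimension $d$, trained by SGD with step size $\eta$ and noise variance $\sigma^2$. In *Phase I*, we find the escape time of each neuron, with its leading constant, throughout the mean-square stable range $\eta m/d<2/(d+2)$. The network escapes a factor of order $\log m$ earlier than the bound of Zhang et al., while its last neuron escapes polynomially later than that bound. In *Phase II*, we follow the same stochastic iterates to a rank-one solution and obtain a formula for every neuron and a sharp alignment time. At and beyond the stability threshold, we show that the escape time is $m^{3\kappa/4+o(1)}$ for an explicit $\kappa\in[0,2]$.

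## 1 Introduction

Perturbing the labels during training changes the solution that SGD selects [7, 8, 9]. Zhang et al. [1] studied this effect in a wide two-layer linear network and described two phases: the neurons first shrink, and then align with the teacher $\theta^\star$. Their main result, Theorem 4.2 of [1], states that the neurons leave the lazy regime by time
$$T_{\rm Z}=\frac{384\sqrt{\log m}}{\sigma^2\eta^2\sqrt m}.$$
This is a one-sided bound for a displacement of size $m^{-1/2}$. For the rest of the trajectory, [1] replaces the algorithm by simpler ones: an artificial Markov chain for the second layer, and then gradient descent from small weights. We therefore ask:

> *When exactly does label noise SGD leave the lazy regime, and where does it take each neuron afterwards?*

**Our Contributions.** We answer both parts for the discrete algorithm, with the width and the step size varying together.

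• *Theoretical analysis.* Put $\lambda_m=\eta m/d$ and $\lambda_c=2/(d+2)$. When $\lim\lambda_m<\lambda_c$, we prove the following.

- **Phase I.** Neuron $i$ escapes at time $(1+o(1))\,\dfrac{2(1-\lambda_m/\lambda_c)}{\sigma^2\eta^2\sqrt m\,\|w_i(0)\|}$.
- **Phase II.** Every neuron follows an explicit curve, with polynomially small error. Alignment occurs at time $(\sigma\eta)^{-2}\big(\log(m/\|\theta^\star\|)+O(1)\big)$.

• *Extension.* When $\lambda_c\le\lim\lambda_m<\infty$, we find the exponent of each neuron's escape time.

*In summary*, the escape bound of [1] is replaced by matching upper and lower estimates. In the stable range, the whole two-phase picture becomes a theorem about label noise SGD itself.

## 2 Related Work

**Lazy Regime.** Wide networks with large initialization can remain close to their linearization during training [2, 3]. We use the neuron-wise notion of laziness from [1], so that the results can be compared directly.

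**Rich Regime.** Small initialization [4] and large steps [5] both lead to feature learning. Gess and Heydecker [6] studied spikes of SGD in a wide network with scalar inputs and noiseless labels. They showed that the probability of a spike decays polynomially, with an exponent given by a moment equation. Our Section 5 adapts their moment-martingale idea.

**Label Noise SGD Theories.** Label noise penalizes sharpness [7, 8]. For a fixed model and $\eta\to0$, Li, Wang and Arora [9] derived a limiting gradient flow of the Hessian trace on the manifold of minimizers. Stéphanovitch and Stromme [10] used that limit to prove recovery in matrix sensing with two-layer linear networks. Their task is more general than ours, but their theorem gives no quantitative step size or running time. Varre et al. [11] proved rank decay for a diffusion model, and Ziyin et al. [12] characterized noise equilibria. Hofmann [13] found a finite-step amplification of the drift in a two-factor model.

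Two of our constants come from one-layer regression. The threshold $\lambda_c$ and the factor $(1-\lambda_m/\lambda_c)^{-1}$ are classical for least mean squares [14, 15]. The exponent $\kappa$ is the Kesten tail index of that recursion [16, 17, 18].

*In comparison*, we let the initial sharpness grow with $m$, allow its product with $\eta$ to be of order one, and follow the iterates while the sharpness falls by a polynomial factor. The limit theorem of [9] does not cover this setting, although our vector field reduces to theirs when $\eta m\to0$. Our proof uses the perturbed test function method [19]. Its first-order correction is the linearization of the projection used in [9].

## 3 Preliminaries

**Basic Notation and Setup.** Norms are Euclidean for vectors, Frobenius for matrices, and operator norms for linear maps between matrix spaces. Limits are taken as $m\to\infty$. The positive constants $c,C$ depend only on the fixed quantities in Condition 1.

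**Label Noise SGD.** At step $t$ we draw, independently, an input $x_t$ from a law $P$ and a uniform $\epsilon_t\in\{-\sigma,\sigma\}$. We then take a gradient step of size $\eta$ on $\frac12(\hat y(x_t)-x_t^\top\theta^\star-\epsilon_t)^2$. The law $P$ may depend on $m$. For a finite training set, it is the empirical measure.

## 4 Theoretical Analysis: The Time Scales of Label Noise SGD

**Roadmap.** Section 4.1 gives the model and conditions, Section 4.2 the escape times, and Section 4.3 the full trajectory. Complete proofs are in the appendices.

### 4.1 Setup and Overview: A Wide Linear Network

**Problem Setup.** The model is $\hat y(x)=a^\top Wx$, where $a\in\mathbb R^m$ and $W\in\mathbb R^{m\times d}$ has rows $w_i^\top$. Write $\theta=W^\top a$.

• *Update rule.* With $u_t=\eta\big(x_t^\top(\theta(t)-\theta^\star)-\epsilon_t\big)x_t$,
$$w_i(t+1)=w_i(t)-a_i(t)u_t,\qquad a_i(t+1)=a_i(t)-w_i(t)^\top u_t.\tag{1}$$

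• *Initialization.* As in [1], the $w_i(0)\sim\mathcal N(0,I/d)$ and $a_i(0)\sim\mathcal N(0,1/m)$ are independent.

We abbreviate $\delta=\eta^2\sigma^2$ and $s=\|\theta^\star\|$.

**Condition 1.** The numbers $d\ge3$, $\sigma>0$ and $\gamma\in(0,1/4]$ are fixed.

1. **(A1) Step size.** $\lambda_m=\eta m/d\to\lambda\in[0,\infty)$.
2. **(A2) Teacher.** $s=O(1)$.
3. **(A3) Input moments.** $\mathbb E_Pe^{\|x\|}=O(1)$, and the moments of $P$ of orders two and four are within $O(m^{-\gamma})$ of those of $\mathcal N(0,I)$.
4. **(A4) Signal (Phase II only).** $s\ge m^{-1+\gamma}$.
5. **(A5) Input law (Section 5 only).** $P$ converges weakly to $\mathcal N(0,I)$.

**Remarks on Condition 1.** A3 and A5 hold for fresh Gaussian inputs. By moment bounds for sample means and Borel–Cantelli, they also hold almost surely for Gaussian training sets of size $n\ge m^{3\gamma}$. The conditions of [1] include $n\ge\eta^{-2}$, $s\le m^{-1/4}$ and $m=\Omega(\eta^{-1/2})$, none of which we need. We do require $\eta m$ to be bounded, which [1] does not state.

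Below, *with high probability* means with probability $1-O(m^{-c})$ in general, and $1-O(1/m)$ when $\lambda=0$.

**Overview.**

| Range | Event | Time | Result |
|---|---|---|---|
| $\lambda<\lambda_c$ | First neuron escapes | $\asymp\delta^{-1}(m\log m)^{-1/2}$ | Corollary 4.3 |
| $\lambda<\lambda_c$ | Last neuron escapes | $\asymp\delta^{-1}m^{-1/2+1/d}$ | Corollary 4.3 |
| $\lambda<\lambda_c$ | Alignment | $\delta^{-1}(\log(m/s)+O(1))$ | Corollary 4.5 |
| $\lambda\ge\lambda_c$ | First neuron escapes | $m^{3\kappa/4+o(1)}$ | Theorem 5.1 |

### 4.2 Phase I: The Escape Time of Each Neuron

**Definition 4.1 (Escape times).** Let $T_i=\inf\{t:\|w_i(t)-w_i(0)\|>m^{-1/2}\}$.

The network leaves the lazy regime of [1] at time $\min_iT_i$.

**Theorem 4.2 (Sharp escape time).** *Suppose A1–3 hold and $\lambda<\lambda_c$. With high probability, simultaneously for all $i$ with $\|w_i(0)\|\ge m^{-2/5}$,*
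$$T_i=\big(1+O(m^{-c})\big)\frac{T_\circ}{\|w_i(0)\|},\qquad T_\circ=\frac{2(1-\lambda_m/\lambda_c)}{\sigma^2\eta^2\sqrt m}.$$
*With probability $1-O(m^{1-2d/5})$, every neuron satisfies the norm condition.*

**Corollary 4.3 (First and last neuron).** *Under the same conditions,*
$$\sigma^2\eta^2\sqrt{m\log m}\;\min_iT_i\to\sqrt{2d}\,(1-\lambda/\lambda_c)\quad\text{in probability}.$$
*Moreover, with $c_d=(d/2)^{d/2}/\Gamma(d/2+1)$, for every $y>0$,*
$$\Pr\big[\max_iT_i\le y\,m^{1/d}T_\circ\big]\to\exp(-c_dy^{-d}).$$

**Insights from Theorem 4.2.** As a bound on the time at which the network stops being lazy, $T_{\rm Z}$ is too large by a factor of order $\log m$.

The literal statement in [1], that *all* neurons have escaped by $T_{\rm Z}$, needs correction for fixed $d$. On the order of $m/(\log m)^{d/2}$ neurons have $m^{-2/5}\le\|w_i(0)\|\le c/\sqrt{\log m}$, and these are still lazy at $T_{\rm Z}$. The per-step estimate in [1] treats every $\|w_i\|$ as being of order one. Assuming bounded inputs does not change this conclusion, since A3 admits bounded rotation-invariant laws.

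**Proof Sketch of Theorem 4.2.** The residual $\theta-\theta^\star$ fluctuates quickly, while the weights drift slowly. We multiply the weights by a matrix close to the identity that removes the linear and quadratic dependence on the residual. The corrected weights have an explicit drift, and controlling the remaining error takes only slightly more than two moments of the residual. Near initialization, the drift contracts each $w_i$ at rate $\delta/(2(1-\lambda_m/\lambda_c))$.

### 4.3 Phase II: The Full Trajectory and the Alignment Time

Let $v=\theta^\star/s$ and $p_0=m/d$. For $\tau\ge0$, define $p=p(\tau)\in(0,p_0]$ and $k=k(\tau)>s\sqrt d$ by
$$\tau=\log\frac{p_0}{p}-\frac{\eta(p_0-p)}{\lambda_c},\qquad p=k\Big(1-\frac{ds^2}{k^2}\Big)^{\frac{d+1}{2d}}.\tag{2}$$
When $\lambda_m<\lambda_c$, both equations have unique solutions by monotonicity.

**Theorem 4.4 (Trajectory of every neuron).** *Suppose A1–4 hold and $\lambda<\lambda_c$. With $p,k$ evaluated at $\tau=\delta t$, set*
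$$\bar w_i(t)=\frac{\sqrt p\,(I-vv^\top)+\sqrt k\,vv^\top}{\sqrt{p_0}}\,w_i(0),\qquad \bar a_i(t)=\frac{s\,v^\top w_i(0)}{\sqrt{p_0k}}.$$
*With high probability, for all $t\le m^c/\delta$ and all $i$,*
$$\|w_i(t)-\bar w_i(t)\|+|a_i(t)-\bar a_i(t)|\le m^{-c}\sqrt{k/m},\qquad\|\theta(t)-\theta^\star\|\le m^{-c}k.$$

Here $\sqrt{k/m}$ is the size of a typical neuron at time $t$.

**Corollary 4.5 (Alignment and convergence).** *Under the same conditions, let $t_\star=\delta^{-1}\big(\log\frac m{ds}-\frac\lambda{\lambda_c}\big)$.*

1. *For fixed $y\in\mathbb R$, let $g>\sqrt d$ solve $g(1-d/g^2)^{(d+1)/(2d)}=e^{-y}$. At $t=\lfloor t_\star+y/\delta\rfloor$,*
$$\frac{\|W(t)v\|^2}{\|W(t)\|^2}\to\frac{g}{g+(d-1)e^{-y}}\quad\text{in probability}.$$
*This limit increases from $1/d$ to $1$ as $y$ runs over $\mathbb R$.*
2. *Put $a_i^\infty=d^{1/4}\sqrt{s/m}\;v^\top w_i(0)$. With high probability, for $t_\star+c\delta^{-1}\log m\le t\le m^c/\delta$, every $(w_i(t),a_i(t))$ is within $O(m^{-c/2}\sqrt{s/m})$ of $(\sqrt d\,a_i^\infty v,\ a_i^\infty)$, and $\|\theta(t)-\theta^\star\|=O(m^{-c}s)$.*

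**Insights from Theorem 4.4.** While $p\gg s$, we have $k\approx p$, so the neurons shrink without turning. When $p$ reaches the order of $s$, the component along the teacher stops shrinking and the others continue. The final network forgets $a(0)$ but remembers each projection $v^\top w_i(0)$.

The Phase II analysis of [1] starts from $\|w_i\|\le\sqrt\eta$ for all $i$. In the trajectory above, the mean of $\|w_i\|^2$ stays at least of order $s/m$. For $\eta=m^{-2}$ and $s=m^{-1/4}$, alignment therefore occurs without that starting condition being met.

## 5 Extension: From Steady Drift to Rare Spikes

The constant in Theorem 4.2 vanishes at $\lambda_c$. To describe larger steps, take $x\sim\mathcal N(0,I)$ and a unit vector $e$, and define
$$\phi(\beta)=\mathbb E\|(I-\lambda xx^\top)e\|^\beta,\qquad\kappa=\sup\{\beta\ge0:\phi(\beta)\le1\}.$$
The function $\phi$ is strictly convex, with $\phi(0)=1$ and $\phi(2)=1-2\lambda+(d+2)\lambda^2$. Hence $\kappa=2$ at $\lambda=\lambda_c$, and $\kappa<2$ above it.

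**Theorem 5.1 (Escape beyond mean-square stability).** *Suppose A1–3 and A5 hold and $\lambda\ge\lambda_c$. Then*
$$\frac1{\log m}\max_i\Big|\log T_i-\frac\kappa2\log\frac{m^{3/2}}{\|w_i(0)\|}\Big|\to0\quad\text{in probability}.$$
*In particular, $\min_iT_i=m^{3\kappa/4+o(1)}$ and $\max_iT_i=m^{\kappa(3/4+1/(2d))+o(1)}$, with $o(1)$ terms in probability.*

**Insights from Theorem 5.1.** Together with Theorem 4.2, this shows that for every $\lambda\in(0,\infty)$ the lazy regime lasts $m^{\frac34\min(\kappa,2)+o(1)}$ steps. Above $\lambda_c$, a single excursion of the residual to height about $m^{3/4}$ is enough to end it.

## 6 Conclusion and Outlook

We determined the escape time of each neuron, to leading order below the stability threshold and to leading exponent at and above it. Below the threshold we also obtained the trajectory through both phases. The results assume fixed dimension, nearly isotropic inputs and bounded $\eta m$, and the exponents $c$ are not optimized. Anisotropic data, and the dynamics after escape when $\lambda\ge\lambda_c$, are left for future work.

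## A Preliminaries

### A.1 Additional notations

Throughout, $m$ is large, and $L$ denotes a fixed power of $\log m$ that may change from line to line. We write $\mathbb E_t$ for expectation given the past before $(x_t,\epsilon_t)$ is drawn, and $\|\cdot\|_r$ for the $L^r$ norm. When $t$ is suppressed, a superscript $+$ means time $t+1$. Define
$$U=[W,a],\qquad H=W^\top W+\|a\|^2I,\qquad\Lambda=\eta H,\qquad z=H^{-1}(\theta-\theta^\star),$$
$$J(y)=\begin{pmatrix}0&y\\y^\top&0\end{pmatrix},\qquad D=\operatorname{diag}(I_d,d),\qquad X_t=(1+\|x_t\|)^4.$$
Then (1) reads
$$U^+=U(I-J(u)),\qquad u=xx^\top\Lambda z-\eta\epsilon x.\tag{3}$$
Thus $U_t=U_0M_t$, where $M_0=I$ and $M^+=M(I-J(u))$.

**Initialization.** The matrix $G=[\sqrt d\,W(0),\sqrt m\,a(0)]$ has independent standard Gaussian entries. By Bernstein's inequality, with probability $1-O(m^{-2})$,
$$\|G^\top G-mI\|\le\sqrt m\log m,\quad\text{and every row of $G$ has norm at most }\log m.\tag{4}$$
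We condition on such an initialization. It gives $H_0=p_0(I+O(Lm^{-1/2}))$ and $\|z_0\|\le L/m$.

**Truncation.** We replace $x_t$ by $0$ when $\|x_t\|>\log^2(1/\eta)$. All our time horizons are at most $\eta^{-3}$, so by A3 this changes the trajectory with probability $O(m^{-2})$. It preserves A3 and A5. Since $\eta=O(1/m)$ and $\eta\log^4(1/\eta)$ is increasing near zero,
$$\|H\|=O(m)\quad\Longrightarrow\quad\|u\|\le L(\|z\|+1/m).\tag{5}$$

**Martingale inequality.** We use Burkholder's inequality [20], combined with Doob's. For martingale differences $d_j$ in a Hilbert space and $r>1$,
$$\Big\|\max_t\big\|\textstyle\sum_{j<t}d_j\big\|\Big\|_r\le C_r\Big\|\big(\sum_j\|d_j\|^2\big)^{1/2}\Big\|_r.$$

### A.2 Preliminary lemmas

Put $B_\theta(u)=\theta u^\top+u\theta^\top+2(\theta^\top u)I$.

**Lemma A.1 (One step).** *Suppose $H$ has bounded condition number and $\|u\|,\|z\|=o(1)$. Then $H^+=H-B_\theta(u)+Q$ with $Q=O(\|H\|\|u\|^2)$, and $z^+=z-u+q$, where*
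$$q=(H^+)^{-1}\big[(\theta^\top u)u+(B_\theta(u)-Q)(z-u)\big].\tag{6}$$
*Moreover,*
$$(I-J(u))(I-J(z^+))-(I-J(z))=J(u)J(z^+)-J(q).\tag{7}$$
*The expressions in (6) and (7) are both $O(\|u\|(\|u\|+\|z\|))$.*

**Proof.** Expanding (3) gives the formula for $H^+$, with $Q=\|a\|^2uu^\top+\|Wu\|^2I$. It also gives $\theta^+=\theta-Hu+(\theta^\top u)u$. Hence $H^+z^+=H(z-u)+(\theta^\top u)u$, which is (6). Identity (7) follows from the linearity of $J$. The bounds follow from $\|\theta\|\le\|H\|$. ∎

For the rest of this appendix, assume $\lambda<\lambda_c$ and put $\lambda_+=(\lambda+\lambda_c)/2$. For $k>0$ with $s=O(k)$, call $H$ *admissible at scale $k$* if
$$\tfrac k{2d}I\preceq H\preceq3kI,\qquad\Lambda\preceq\lambda_+I.$$
On symmetric matrices define
$$\mathcal TZ=2Z+(\operatorname{tr}Z)I,\qquad\mathcal LZ=\Lambda Z+Z\Lambda-\mathcal T(\Lambda Z\Lambda).$$
For $Y=\Lambda Z\Lambda$ we have $\langle Y,\mathcal LZ\rangle\ge(2/\lambda_+-(d+2))\|Y\|^2$. So $\mathcal L$ is invertible, with $\|\mathcal L^{-1}\|\le C/(\eta k)$.

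For $d\times d$ matrices $A,N$, write $Y=A-N$ and define the linear map
$$\mathcal G_H(A,N)=\operatorname{diag}(Y,\operatorname{tr}Y)-J\big(H^{-1}[N+(\operatorname{tr}Y)I+Y+2Y^\top]\theta^\star\big).$$
Define a linear map $\chi_H$ and a matrix $F(H)$ by
$$\chi_H(\mathcal LZ)=\mathcal G_H\big(\Lambda Z,\mathcal T(\Lambda Z\Lambda)\big),\qquad F(H)=\mathcal G_H(0,I)+\chi_H(I).$$
The operator $\mathcal L/(\eta k)$ is a polynomial in $H/k$ with bounded coefficients and bounded inverse. Therefore $\chi_H$, $F(H)$ and their first two derivatives in $H/k$ are bounded. These bounds persist on a small fixed neighborhood of the admissible set in the variable $H/k$.

To evaluate $F$, put $\Gamma=\Lambda\,\mathcal L^{-1}(I)$. The definitions give $F=\mathcal G_H(\Gamma,\Gamma+\Gamma^\top)$. For $0\le\eta p\le\lambda_+$, let $\nu=\nu(p)=(1-\eta p/\lambda_c)^{-1}$. Then
$$\mathcal L\big(\tfrac\nu2\Lambda^{-1}\big)=I-\tfrac{\nu\eta}2\mathcal T(H-pI),\qquad\text{so}\qquad\Gamma=\tfrac\nu2I+\tfrac{\nu\eta}2\Lambda\,\mathcal L^{-1}\mathcal T(H-pI).$$
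Consequently,
$$F(H)=\nu(p)F_0(H)+O(\eta\|H-pI\|),\qquad F_0(H)=-\tfrac12D+\tfrac{d+1}2J(H^{-1}\theta^\star).\tag{8}$$
Taking $p=0$ in the formula for $\Gamma$ shows that $F-F_0$ and its derivative in $H/k$ are $O(\eta k)$.

Finally, define the corrector $R_t$ and the error $\xi_t$ by
$$R_t=I-J(z_t)+\chi_{H_t}(z_tz_t^\top),\qquad(I-J(u_t))R_{t+1}-R_t=\delta F(H_t)+\xi_t.\tag{9}$$

**Lemma A.2 (Corrected step).** *Let $H$ be admissible at scale $k=O(m)$, and let $\|z\|\le m^{-c_1}$ for some fixed $c_1>0$. Put $\ell=\eta k$ and $\Phi=\|z\|^2+\eta/k$. Then*
$$\|\mathbb E_t\xi\|\le C(\|z\|+m^{-\gamma})\ell\Phi,\qquad\mathbb E_t\|z^+\|^2-\|z\|^2\le-c\ell\Phi+C\eta^2,$$
$$\|\xi\|+\big|\|z^+\|^2-\|z\|^2\big|\le CX(\ell\Phi+\eta\sqrt\Phi).$$
*For large $m$, the constants do not depend on $c_1$.*

**Proof.** By (5), Lemma A.1 applies. Write $\simeq$ for equality up to terms of two kinds:

- a linear function of $u$ whose coefficients are known at time $t$ and are $O(\|z\|^2)$;
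- a remainder $O(\|u\|^2(\|u\|+\|z\|))$.

We have $\|\mathbb E_tu\|\le C\ell\|z\|$, $\|u\|\le C\sqrt X(\ell\|z\|+\eta)$, and $\ell\Phi=\ell\|z\|^2+\eta^2$. So both kinds have conditional mean $O((\|z\|+\eta)\ell\Phi)$.

Let $Z=zz^\top$, $A=uz^\top$ and $N=uu^\top$. In (6) we may, up to $\simeq$, replace $H^+$ by $H$, drop $Q$, and replace $\theta=\theta^\star+Hz$ by $\theta^\star$. Since $J(u)J(y)=\operatorname{diag}(uy^\top,u^\top y)$, this gives
$$J(u)J(z^+)-J(q)\simeq\mathcal G_H(A,N).$$
Next, $q=H^{-1}B_\theta(u)z+O(\|u\|^2)$ gives $Z^+-Z\simeq N-A-A^\top$. Also, $(I-J(u))\chi_{H^+}-\chi_H$ is a bounded linear function of $u$ plus $O(\|u\|^2)$. Combining these facts with (7),
$$(I-J(u))R^+-R\simeq\mathcal G_H(A,N)+\chi_H(N-A-A^\top).\tag{10}$$

By (3) and A3, up to errors $O(m^{-\gamma}\ell\Phi)$,
$$\mathbb E_tA=\Lambda Z,\qquad\mathbb E_tN=\delta I+\mathcal T(\Lambda Z\Lambda).$$
Up to the same error, the right side of (10) has conditional mean
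$$\delta\mathcal G_H(0,I)+\chi_H(\mathcal LZ)+\chi_H(\delta I-\mathcal LZ)=\delta F(H).$$
This proves the first bound.

Similarly, $\mathbb E_t\operatorname{tr}(Z^+-Z)=d\delta-\operatorname{tr}\mathcal LZ+o(\ell\Phi)$. The second bound follows from
$$\operatorname{tr}\mathcal LZ=2z^\top\Lambda z-(d+2)\|\Lambda z\|^2\ge c\ell\|z\|^2.$$
Both quantities in the third bound are $O(\|u\|\|z\|+\|u\|^2+\eta^2)$, which gives the claim. ∎

**Lemma A.3 (Averaging).** *There are constants $r>1$ and $\omega\in(0,1/240]$ such that the following holds with $\zeta=m^{-\omega}$. Assume that:*

- *$(k_t)$ is deterministic and nonincreasing, with $p_0\le k_0\le2p_0$ and $k_t\le(1+C\eta^2)k_{t+1}$;*
- *the horizon $T$ and $\tau=\delta T$ satisfy $\tau\ge1/m$, $s=O(k_T)$ and $\eta/k_T\le Cm^{-\gamma}\min(1,\tau)$;*
- *$S$ is a stopping time such that, for $t<S$, $H_t$ is admissible at scale $k_t$ and $\|z_t\|\le\zeta^{10}$;*
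- *the matrices $K_t$ are known at time $t$, with $\|K_t\|\le C$ for $t<S$.*

*Then, with probability $1-O(\zeta^r)$, for all $t\le T\wedge S$,*
$$\|z_t\|^2\le\zeta^{29}\tau,\qquad\Big\|\sum_{j<t}K_j\xi_j\Big\|\le\zeta^9\tau.\tag{11}$$
*If $\lambda=0$, one can arrange that $\zeta^r=m^{-2}$.*

**Proof.** *Step 1: a moment above two.* Define $\ell_t,\Phi_t$ using $k_t$, and put $h=(\Phi^+-\Phi)/\Phi\ge-1$. Note that $\eta^2/\Phi\le\ell\le C$ and that $\eta/k_t$ increases by $o(\eta^2)$ per step. For $t<S$, Lemma A.2 gives
$$\mathbb E_th\le-c\ell+C\eta^2/\Phi,\qquad\mathbb E_t|h|^j\le C_j(\ell^2+\eta^2/\Phi)\quad(j\ge2).$$
For $1<r\le2$, Bernoulli's inequality gives $(1+h)^r\le1+rh+(r-1)h^2$. For $r>2$ we have $(1+h)^r\le1+rh+C_r(h^2+|h|^r)$.

If $\lambda>0$, choose $r$ so close to one that the $\ell^2$ term is absorbed by $-c\ell$. If $\lambda=0$, then $\ell=o(1)$, any fixed $r$ works, and we take $r=120/\gamma$. In both cases, using Young's inequality for the second step,
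$$\mathbb E_t\Phi_{t+1}^r\le(1-c\ell_t)\Phi_t^r+C\eta^2\Phi_t^{r-1}\le(1-c'\ell_t)\Phi_t^r+C\ell_t(\eta/k_t)^r.\tag{12}$$
We may assume $c'\ell_t\le1/2$. Set $r'=\min(r,2)$, $\varrho=1-1/r'$ and $\omega=\gamma\varrho/30$.

*Step 2: the maximum.* We have $\Phi_0\le m^{-3/2}\le m^{-1/2}\tau$. The last terms of (12) sum to at most $C\tau(m^{-\gamma}\tau)^{r-1}$. The maximal inequality for nonnegative supermartingales therefore gives
$$\Pr\Big[\max_{t\le T\wedge S}\Phi_t>\zeta^{29}\tau\Big]\le C\zeta^{-29r}\big(m^{-r/2}+m^{-\gamma(r-1)}\big)\le C\zeta^r.$$

*Step 3: the sum.* Put $\mathcal E_t=\ell_t\Phi_t\mathbf 1_{t<S}$ and $\pi_t=\prod_{j<t}(1-c'\ell_j)$. Since $\eta/k_t$ is nondecreasing, iterating (12) gives
$$\|\mathcal E_t\|_r\le C(\eta^2+\ell_t\pi_t^{1/r}\Phi_0).$$
Also $\sum_t\ell_t\pi_t^{1/r}\le C$, because $\pi_t^{1/r}-\pi_{t+1}^{1/r}\ge(c'/r)\ell_t\pi_t^{1/r}$. As $T=\tau/\delta\ge cm$, it follows that
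$$\sum_{t<T}\|\mathcal E_t\|_r\le C\tau,\qquad\Big(\sum_{t<T}\|\mathcal E_t\|_r^{r'}\Big)^{1/r'}\le C(\tau T^{-\varrho}+\Phi_0)\le Cm^{-\varrho}\tau.$$

By Lemma A.2, the conditional means of $K_t\xi_t\mathbf 1_{t<S}$ contribute at most $C\zeta^{10}\tau$ in $L^r$. The centered terms are bounded by $CX_t(\mathcal E_t+\sqrt{\mathcal E_t\,\eta/k_T})$, where $X_t$ is independent of $\mathcal E_t$ and has bounded moments. By Burkholder's inequality, the maximum of their partial sums has $L^r$ norm at most
$$C\Big(\sum_t\|\mathcal E_t\|_r^{r'}\Big)^{1/r'}+C\Big(\frac\eta{k_T}\sum_t\|\mathcal E_t\|_r\Big)^{1/2}\le C(m^{-\varrho}+m^{-\gamma/2})\tau\le C\zeta^{10}\tau.$$
For the first term we used $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^r}$ if $r\le2$, and Minkowski's inequality otherwise. Markov's inequality completes the proof. ∎

## B Phase I: Escape Times

**Proof of Theorem 4.2.** Take $k_t\equiv p_0$ and $K_t=M_t$. Let $S$ be the first time that $\|M_t-I\|>\zeta^5$ or $\|z_t\|>\zeta^{10}$. Before $S$, we have $H_t=p_0(I+O(\zeta^5))$, which is admissible. By (8),
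$$F(H_t)=-\tfrac\nu2D+O(\zeta^5),\qquad\nu=\nu(p_0).$$

Apply Lemma A.3 to each power of two $T$ with $1/m\le\tau=\delta T\le2m^{-1/12}$. There are $O(\log m)$ of these, so (11) holds for all of them with high probability. Note that $\tau\le2\zeta^{20}$. Multiplying (9) by $M_t$ and summing gives, for $t\le T\wedge S$,
$$M_tR_t=R_0-\tfrac12\nu\delta tD+O(\zeta^5\tau).$$
Since $R_t^{-1}=I+J(z_t)+O(\|z_t\|^2)$, (11) yields
$$M_t=I+J(z_t-z_0)-\tfrac12\nu\delta tD+O(\zeta^5\tau).\tag{13}$$
By (11) and (13), neither stopping condition is met at $T\wedge S$. Hence $S>T$.

Use (13) with the smallest permitted $T\ge t$, so that $\tau\le2(\delta t+1/m)$. Multiply it on the left by $(w_i(0)^\top,a_i(0))$. By (4), $|a_i(0)|\le Lm^{-1/2}$ and $\|w_i(0)\|\le L$. Thus, if $\|w_i(0)\|\ge m^{-2/5}$, then for all $\delta t\le m^{-1/12}$,
$$w_i(t)-w_i(0)=-\tfrac12\nu\delta t\,w_i(0)+O\big(\zeta^5(\delta t\|w_i(0)\|+m^{-1/2})\big).$$
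The main term has norm $m^{-1/2}$ at $t=T_\circ/\|w_i(0)\|$. At that time $\delta t\le2m^{-1/10}$, which is well inside the range. This proves the formula for $T_i$.

Finally, $d\|w_i(0)\|^2\sim\chi^2_d$, so $\Pr[\|w_i(0)\|\le y]\sim c_dy^d$ as $y\to0$. A union bound gives the last claim. ∎

**Proof of Corollary 4.3.** The $\chi_d^2$ tail gives $\max_i\|w_i(0)\|^2/\log m\to2/d$ in probability. By independence,
$$\Pr\big[\min_i\|w_i(0)\|\ge m^{-1/d}/y\big]\to e^{-c_dy^{-d}}.$$
Substitute both facts into Theorem 4.2. ∎

## C Phase II: Trajectory and Alignment

### C.1 Step 1: The reference curve

From (2), and because $(d+1)/(2d)\le1$,
$$e^{-1}p_0e^{-\tau}\le p\le p_0e^{-\tau},\qquad p\le k\le p+ds^2/k\le p+s\sqrt d.\tag{14}$$
Differentiating (2) in $\tau$ gives
$$\dot p=-\nu(p)p,\qquad\dot k=-\nu(p)\,k\,\frac{k^2-ds^2}{k^2+s^2}.\tag{15}$$
The matrix $\Omega=W(0)(W(0)^\top W(0))^{-1/2}$ has orthonormal columns. Define
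$$\bar U(\tau)=\Omega\big[\sqrt p\,(I-vv^\top)+\sqrt k\,vv^\top,\ \ sv/\sqrt k\big].$$
Its matrix $H$ is
$$\bar H=p(I-vv^\top)+kvv^\top+(s^2/k)I.$$
By (14), $(k/d)I\preceq\bar H\preceq2kI$ and $\|\bar H-pI\|\le Cs$. So $H(U)$ is admissible at scale $k$ whenever $\|U-\bar U\|\le c\sqrt k$.

Let $f(U)=UF(H(U))$ and $f_0(U)=UF_0(H(U))$. On that ball, both have first derivative $O(1)$ and second derivative $O(k^{-1/2})$.

Since $\bar H^{-1}\theta^\star=\frac{sk}{k^2+s^2}v$, substituting (15) shows that $\dot{\bar U}=\nu(p)f_0(\bar U)$. Differentiating again gives $\ddot{\bar U}=O(\sqrt k)$. Write $\bar U_t,p_t,k_t$ for the values at $\tau=\delta t$. By (8),
$$\bar U_{t+1}=\bar U_t+\delta f(\bar U_t)+O(\delta\eta\sqrt{k_t}).\tag{16}$$

### C.2 Step 2: Stability of the curve

Let $\mathcal A_t=f'(\bar U_t)$ and $\Pi_{t,j}=(I+\delta\mathcal A_{t-1})\cdots(I+\delta\mathcal A_j)$.

**Lemma C.1.** *If $j\le t$ and $\delta t\le m$, then $\|\Pi_{t,j}\|\le C\sqrt{k_t/k_j}$.*

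**Proof.** Suppose an operator $\mathcal A$ satisfies $\|(I+\delta\mathcal A)^n\|\le C\rho^n$ for all $n$, with $\rho\ge1/2$. Variation of constants and the discrete Gronwall inequality then give
$$\|\Pi_{t,j}\|\le C\rho^{t-j}\exp\Big(C\delta\sum_{i=j}^{t-1}\|\mathcal A_i-\mathcal A\|\Big).\tag{17}$$
It suffices to prove the lemma separately on the two time intervals where $p\ge s$ and where $p<s$.

*The interval $p\ge s$.* Here $k\asymp p\asymp p_0e^{-\tau}$. Take $\mathcal AE=-\frac12ED$ and $\rho=1-\delta/2$. By (8) and the sentence after it, $\|\mathcal A_i-\mathcal A\|\le C(\eta p_i+s/p_i)$. By (14), $\delta$ times the sum of these bounds is $O(1)$. So (17) gives
$$\|\Pi_{t,j}\|\le Ce^{-\delta(t-j)/2}\le C\sqrt{k_t/k_j}.$$

*The interval $p<s$.* Here $k\asymp s$. The curve tends to
$$\bar U_\infty=d^{-1/4}\sqrt s\;e\,(\sqrt d\,v^\top,1),\qquad e=\Omega v,$$
and by (14) its remaining length is $O(\sqrt p)$. Take $\mathcal A=f_0'(\bar U_\infty)$. Then $\|\mathcal A_i-\mathcal A\|\le C(\eta+\sqrt{p_i/s})$, so the exponent in (17) is again $O(1)$.

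It remains to show that $\rho=1$ is allowed. By scaling, $\mathcal A$ does not depend on $s$. It preserves the following two complementary orthogonal subspaces.

(i) *Matrices $E$ with $e^\top E=0$.* These do not change $H$ to first order, so
$$\mathcal AE=E\big(-\tfrac12D+\tfrac{\sqrt d}2J(v)\big).$$
The symmetric matrix in parentheses has quadratic form $(y,b)\mapsto-\frac12\|y-\sqrt d\,bv\|^2$. Hence $I+\delta\mathcal A$ has norm at most one on this subspace.

(ii) *Matrices $e\,(w^\top,b)$ with $w\in\mathbb R^d$ and $b\in\mathbb R$.* The flow of $f_0$ restricts to
$$\dot w=-\tfrac12w+b\mu,\qquad\dot b=-\tfrac d2b+w^\top\mu,\qquad\mu=\tfrac{d+1}2(ww^\top+b^2I)^{-1}\theta^\star.$$
On $b>0$, use the coordinates $\vartheta=bw$ and $\Delta=\|w\|^2-b^2$. The flow becomes
$$\dot\vartheta=-\tfrac{d+1}2(\vartheta-\theta^\star),\qquad\dot\Delta=-\tfrac{d+1}2\Delta+\tfrac{d-1}2\sqrt{\Delta^2+4\|\vartheta\|^2}.$$
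Its Jacobian at the equilibrium is triangular, with all eigenvalues at most $-1$. Up to an isometry, this restriction of $\mathcal A$ depends only on $d$. So the powers of $I+\delta\mathcal A$ are uniformly bounded here too. ∎

### C.3 Step 3: Tracking the curve

**Proof of Theorem 4.4.** Take $T=\lceil1/(\zeta\delta)\rceil$, so that $\tau\asymp\zeta^{-1}$. Let $S$ be the first time that $\|U_t-\bar U_t\|>\zeta^5\sqrt{k_t}$ or $\|z_t\|>\zeta^{10}$. By (14), (15), $k_t\ge s\sqrt d$ and A4, Lemma A.3 applies with $K_t=U_t/\sqrt{k_t}$. We work on the event (11).

Put $E_t=U_tR_t-\bar U_t$. By (4), $\|E_0\|\le L\le\zeta^{10}\sqrt{k_0}$. For $t<S$, we have $U_t-\bar U_t=E_t+O(\zeta^{10}\sqrt{k_t})$. Thus (9), (16) and Taylor's theorem give
$$E_{t+1}=(I+\delta\mathcal A_t)E_t+\sqrt{k_t}\,K_t\xi_t+O(\delta\zeta^{10}\sqrt{k_t}).$$
By Lemma C.1, for $t\le T\wedge S$,
$$E_t=\sum_{j<t}\sqrt{k_j}\,\Pi_{t,j+1}(K_j\xi_j)+O(\zeta^9\sqrt{k_t}).$$
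The operators $\sqrt{k_j}\,\Pi_{t,j+1}$ have norm $O(\sqrt{k_t})$, and consecutive ones differ by $O(\delta\sqrt{k_t})$. Summation by parts and (11) therefore give
$$\|E_t\|\le C(1+\tau)\tau\zeta^9\sqrt{k_t}\le C\zeta^7\sqrt{k_t}.$$
Also $\|z_t\|\le C\zeta^{14}$ by (11), so $\|U_t-\bar U_t\|\le C\zeta^7\sqrt{k_t}$. Neither stopping condition is met, and hence $S>T$. The bound on $\theta-\theta^\star=Hz$ follows.

It remains to pass to individual neurons. By (4), replacing $\Omega$ with $W(0)/\sqrt{p_0}$ changes $\bar U_t$ by at most $L\sqrt{k_t/m}$. The resulting matrix has rows $(\bar w_i(t)^\top,\bar a_i(t))$.

Its difference from $U_t=U_0M_t$ has the form $GY$ for a square matrix $Y$, and has norm $O(\zeta^7\sqrt{k_t})$. By (4), $\|Y\|\le C\zeta^7\sqrt{k_t/m}$, so every row of $GY$ has norm at most $L\zeta^7\sqrt{k_t/m}$. The theorem follows with $c=\omega$. ∎

**Proof of Corollary 4.5.** By the preceding proof,
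$$\frac{\|W(t)v\|^2}{\|W(t)\|^2}=\frac{k}{k+(d-1)p}+o(1).$$
At $t=\lfloor t_\star+y/\delta\rfloor$, (2) gives $p/s\to e^{-y}$ and $k/s\to g$. The ratio $e^{-y}/g=(1-d/g^2)^{(d+1)/(2d)}$ decreases from $1$ to $0$ as $y$ increases. This proves part 1.

In the range of part 2, we have $p=O(sm^{-c})$, and $0\le k-s\sqrt d\le p$ by (14). Substitute these into Theorem 4.4. ∎

## D Extension: Proof of Theorem 5.1

Here $\eta\asymp1/m$. Put $y_t=z_t/\eta$ and $\Sigma_t=\sum_{j\le t}(1+\|y_j\|^2)$. Let $\Theta$ be the first time that $\Sigma_t>m^{1.98}$.

### D.1 Step 1: The residual is nearly a linear recursion

We claim that, for $t<\Theta$,
$$M_t=I+J(z_t-z_0)+O(L\eta^2\Sigma_t).\tag{18}$$
Suppose inductively that $\|M_j-I\|\le m^{-1/200}$ for all $j<t$. Then $H_j=p_0(I+o(1))$. Multiplying (7) by $M_j$, summing, and using (5) gives
$$M_t(I-J(z_t))=I-J(z_0)+O(L\eta^2\Sigma_t).$$
This implies (18). Since $\eta^2\Sigma_t\le Cm^{-0.02}$, it also closes the induction.

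In particular, $\Lambda_t=\lambda I+o(1)$ uniformly before $\Theta$. By Lemma A.1,
$$y^+=(I-\lambda xx^\top)y+\epsilon x+o(1)X(1+\|y\|),\qquad1+\|y^+\|\le L(1+\|y\|).\tag{19}$$
Fix $\beta>0$. By A5, uniform integrability from A3, and compactness of the unit sphere,
$$\mathbb E_t\|y^+\|^\beta/\|y\|^\beta\to\phi(\beta)$$
uniformly as $m\to\infty$ and $\|y\|\to\infty$. Let $V_t=\max(\|y_t\|,R)^\beta$ for a large constant $R$. We obtain two estimates.

If $0<\beta<\kappa$, then $\phi(\beta)<1$, so $\mathbb E_tV^+\le(1-c)V+C$ before $\Theta$. Since $V_0\le L$,
$$\mathbb E[V_t\mathbf 1_{t\le\Theta}]\le L.\tag{20}$$
This is also true, trivially, for $\beta=0$.

If $\beta>\kappa$, then
$$\mathbb E_tV^+\ge(1+c)V\qquad(t<\Theta).\tag{21}$$
For $\|y\|\ge R$, this follows from $\phi(\beta)>1$. For $\|y\|<R$, we always have $V^+\ge V$. In addition, $\|u\|\ge\eta\sigma\|x\|$ for at least one sign of $\epsilon$, and $\Pr[\sigma\|x\|>4R]\ge c$ by A5. So $V^+\ge2^\beta V$ with probability bounded below, which gives (21).

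### D.2 Step 2: The waiting time for a spike

Fix $b\in[0.7,0.97]$ and $\iota\in(0,1/200)$. Let $S_b$ be the first time that $\|y_t\|>m^b$.

**Lemma D.1.** *With probability $1-o(1)$,*
$$m^{b\kappa-\iota}\le S_b\le m^{b\kappa+\iota},\qquad\Sigma_{S_b}\le m^{2b+2\iota},\qquad S_b+d+1<\Theta.$$

**Proof.** Let $S=S_b\wedge\Theta$. By (19), $\|y_t\|\le Lm^b$ for $t\le S$.

First take $\beta=\kappa+\iota/2$. Starting from any $t<S$, the process $(1+c)^{-j}V_{t+j}$ stopped at $S$ is a submartingale by (21). Hence
$$1\le V_t\le Lm^{b\beta}\big((1+c)^{-n}+\Pr\nolimits_t[S\le t+n]\big).$$
With $n=\lceil C\log m\rceil$, this gives $\Pr_t[S\le t+n]\ge m^{-b\beta}/L$. Applying it to consecutive blocks of $n$ steps shows that $S\le T:=\lfloor m^{b\kappa+\iota}\rfloor$ with probability $1-o(1)$.

Next take $\beta=\max(\kappa-\iota/2,0)$. By (20),
$$\mathbb E\,\Sigma_{S\wedge T}\le L(T+1)m^{b(2-\beta)}\le Lm^{2b+3\iota/2}.$$
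So, with probability $1-o(1)$, we have $\Sigma_S\le m^{2b+2\iota}\le m^{1.95}$. On this event $S=S_b$, and (19) gives $S_b+d+1<\Theta$.

Finally, $S_b\ge1$, so (20), Markov's inequality and a union bound give
$$\Pr[S_b\le m^{b\kappa-\iota},\ S_b\le\Theta]\le Lm^{b\kappa-\iota-b\beta}\to0.\qquad∎$$

### D.3 Step 3: From spikes to neurons

Define $b_i$ by $m^{2b_i}=m^{3/2}/\|w_i(0)\|$. With probability $1-o(1)$, all neurons satisfy $m^{-2/5}\le\|w_i(0)\|\le L$, so that $b_i\in[0.74,0.95]$.

*Lower bound.* Suppose $b_i\ge b+2\iota$. By (18) and Lemma D.1, for $t\le S_b$,
$$\|w_i(t)-w_i(0)\|\le|a_i(0)|\,\|z_t-z_0\|+L\eta^2m^{2b+2\iota}\|w_i(0)\|\le Lm^{-1/2}(m^{-0.01}+m^{-2\iota}).$$
Thus $T_i>S_b$ for all such $i$.

*Upper bound.* Write $S=S_b$, and condition on the past at that time. By (3) and (19), the vectors $u_{S+j}/\|z_S\|$, for $0\le j\le d$, differ by $o(1)$ in probability from $\lambda x_{S+j}x_{S+j}^\top e_j$, where
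$$e_0=z_S/\|z_S\|,\qquad e_{j+1}=(I-\lambda x_{S+j}x_{S+j}^\top)e_j.$$
For Gaussian inputs, these are almost surely nonzero multiples of the $x_{S+j}$, and the first $d$ of them span $\mathbb R^d$. By A5 and compactness of the sphere, with probability $1-o(1)$,
$$m^{-\iota}\le\frac{\|u_{S+j}\|}{\|z_S\|}\le m^\iota\quad(j\le d),\qquad\max_{j<d}|w^\top u_{S+j}|\ge m^{-\iota}\|w\|\|z_S\|\quad\text{for all }w.$$

Suppose $b_i\le b-2\iota$ and $T_i>S+d+1$. Then $w_i$ stays within $m^{-1/2}$ of $w_i(0)$ during these steps. So for some $t\in[S,S+d-1]$,
$$|w_i(t)^\top u_t|\ge\tfrac12m^{-\iota}\|w_i(0)\|\|z_S\|.$$
By (1), one of $|a_i(t)|$ and $|a_i(t+1)|$ is at least half of this. By (1) again, the corresponding step of $w_i$ has length at least
$$\tfrac14m^{-2\iota}\|w_i(0)\|\|z_S\|^2\ge c\,m^{-1/2+2(b-b_i)-2\iota}>2m^{-1/2}.$$
This contradicts $T_i>S+d+1$. Hence $T_i\le S_b+d+1$ for all such $i$.

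Apply both bounds to a finite grid of values $b\in[0.7,0.97]$ with mesh $\iota$. With probability $1-o(1)$, we obtain $|\log_mT_i-\kappa b_i|\le8\iota$ for every $i$. Since $\iota$ is arbitrary, the first claim of Theorem 5.1 follows. The other two follow from $\max_i\|w_i(0)\|=m^{o(1)}$ and $\min_i\|w_i(0)\|=m^{-1/d+o(1)}$ in probability. ∎
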